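# Counting and computing all eigenpairs of a randomly perturbed eigenvalue problem with several eigenvector nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hermitian eigenvalue problem of size $n$ with a fixed number $m$ of quadratic rational eigenvector nonlinearities can have of the order of $n^{m+1}$ eigenpairs, and a linearization must be large enough to contain them. We show that this growth does not survive noise. For normalized data and $C^1$ nonlinearities with bounded gradients, a suitable Gaussian perturbation of the linear term, of norm $O(\sigma)$ with $1/n\le\sigma\le1$, leaves $O(n^{(m+1)/2}\sigma^{-2m-1})$ eigenpairs in expectation. The exponent of $n$ is sharp. For quadratic rational nonlinearities with well-conditioned denominators, we give an algorithm that, with high probability, approximates every eigenpair of the perturbed problem. In exact arithmetic with a cubic-cost eigensolver, it uses $n^{3+m/2+\gamma}\sigma^{-m}$ operations for any fixed $\gamma>0$ and large $n$. If the nonlinearities are also rotated by a random unitary matrix, the cost is $n^{3+\gamma}\sigma^{-m}$, so that the exponent of $n$ no longer depends on $m$.

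## 1. Introduction

We study the eigenvector dependent nonlinear eigenvalue problem (NEPv)

$$Av=\lambda Bv+\sum_{i=1}^m f_i(v)C_iv. \tag{1.1}$$

The matrices are Hermitian of size $n$, and $B$ is positive definite. The functions $f_i$ are real and satisfy $f_i(\alpha v)=f_i(v)$ for complex $\alpha\ne0$. Eigenvectors that differ by a scalar factor are identified. The main example is

$$f_i(v)=\frac{v^HP_iv}{v^HQ_iv},\qquad P_i=P_i^H,\quad Q_i\succ0. \tag{1.2}$$

Such problems describe mean-field models in which a state acts on itself through $m$ scalar quantities. We keep $m$ fixed and let $n$ grow.

Iterations such as the self-consistent field method find one eigenpair, and their convergence requires extra conditions [5]. Linearization aims at all eigenpairs. Claes, Jarlebring, Meerbergen and Upadhyaya [9] linearized (1.1) for quotients of linear forms. Janssens, Meerbergen and Michiels [14] treated (1.2) with $m=1$. They proved that there are at most $n^2$ eigenvalues when an associated polynomial system has finitely many solutions, and they embedded these eigenvalues in a pencil of size $2n^2-n$. They left several terms open, pointing to the exponential growth of the linear problem with $m$ as the obstacle. Related approaches use contour integration [10] or, for terms of rank one, a conversion to eigenvalue nonlinearities [15].

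In this paper we show that the growth $n^{m+1}$ is unavoidable in the worst case but atypical. We use smoothed analysis in the sense of Spielman and Teng [18]: the normalized data are arbitrary, and $A$ receives a Gaussian perturbation of norm $O(\sigma)$, defined in (2.3). For (1.2) with well-conditioned $Q_i$ and fixed $\sigma,\gamma>0$, the results are as follows.

| Data | Number of eigenpairs | Operations to approximate all of them |
|---|---|---|
| Worst case | at least of order $n^{m+1}$ | at least of order $n^{m+1}$ |
| Perturbed $A$ | $O(n^{(m+1)/2})$ in expectation, with sharp exponent | $n^{3+m/2+\gamma}$ |
| Perturbed $A$, randomly rotated $P_i,Q_i$ | at most $n^{1+\gamma}$ with high probability | $n^{3+\gamma}$ |

The algorithms solve the perturbed problem, use exact arithmetic, and succeed with high probability. The bound on the expectation holds for all $C^1$ nonlinearities with bounded values and gradients, whether or not they are algebraic. For $m=1$ the general cost is $n^{3.5+\gamma}$, compared with $O(n^6)$ for the QZ algorithm on the pencil of [14]. For $m\ge5$ and small $\gamma$, it is below the size that a linearization must have.

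Several ideas come from earlier work. A square-root relation between real and complex solution counts is known for invariant random polynomial systems [17]. Gaussian noise is used to regularize linear eigenvalue problems in [2, 3], and conditioning on an eigenpair is a basic tool in [2]. Resolvent bounds that are uniform in the unperturbed Hermitian matrix appear in [1]. Lemma 4.1 adapts the delocalization argument of Erdős, Schlein and Yau [11]. Theorem 4.2 is a form of eigenstate thermalization, which is known for deformed Wigner matrices in the bulk [7] and for arbitrary deformations [6]; see [8] for the scale on which eigenvectors decorrelate. We need a version in terms of the observed eigenvalue spacing, and prove it directly for Gaussian noise.

Section 2 introduces the model and an integral formula for the eigenpairs. The first main contribution, the count and its sharpness, is in Section 3. Section 4 reduces the NEPv locally to a bounded number of unknowns. This gives the second contribution, the algorithms of Section 5. Section 6 concludes.

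## 2. Problem properties

Replacing $v$ by $B^{-1/2}v$ and multiplying by $B^{-1/2}$ reduces (1.1) to $B=I$, which we assume from now on. We take $f_i\in C^1$ and impose

$$\|A\|\le1,\quad \|C_i\|\le1,\quad |f_i|\le1,\quad \|\nabla f_i\|\le L\ \text{ on the unit sphere}. \tag{2.1}$$

In the *quadratic case* we further assume (1.2) with

$$\|P_i\|\le1,\qquad I\preceq Q_i\preceq\kappa I, \tag{2.2}$$

which allows $L=2(1+\kappa)$. Constants in $O(\cdot)$ and $\lesssim$ depend only on $m,L,\kappa$ and on the fixed exponents $\beta,\gamma,D$ introduced below. Throughout, $n$ exceeds a threshold that depends only on these parameters.

A GUE matrix $G$ is a Hermitian matrix with density proportional to $e^{-\operatorname{tr}G^2/2}$. It satisfies $\mathbb E\|G\|\le2\sqrt n$, and $\|G\|\le3\sqrt n$ except with exponentially small probability. Let $y\in\mathbb R^m$ be an independent standard Gaussian vector. The *perturbed problem* is (1.1) with $A$ replaced by

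$$\tilde A=A+\tau G+\sigma\sum_{i=1}^m y_iC_i,\qquad \tau=\frac{\sigma}{\sqrt n},\qquad \frac1n\le\sigma\le1. \tag{2.3}$$

Thus $\mathbb E\|\tilde A-A\|\le(m+2)\sigma$. The last term has the same effect as adding a small random constant to each $f_i$. We denote the number of eigenpairs of the perturbed problem by $\mathcal N$.

Write $f=(f_1,\dots,f_m)$ and

$$H(\mu)=\tilde A-\sum_i\mu_iC_i,\qquad H^0(\nu)=A+\tau G-\sum_i\nu_iC_i,$$

so that $H(\mu)=H^0(\mu-\sigma y)$. The eigenpairs are the solutions of $H(f(v))v=\lambda v$. An eigenpair has *index* $k$ if $\lambda$ is the $k$-th smallest eigenvalue of $H(f(v))$.

For a Hermitian matrix $H$, we denote the eigenvalues by $\lambda_1\le\dots\le\lambda_n$ and orthonormal eigenvectors by $v_k$. The restriction of $H-\lambda_kI$ to $v_k^\perp$ is $Y_k$. The *spacing* $\Gamma_k^{(r)}$ is the $r$-th smallest of the numbers $|\lambda_j-\lambda_k|$, $j\ne k$. To *weight* a law by a nonnegative function means to multiply its density by that function and normalize.

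**Lemma 2.1.** *Let $H=H_0+\tau G$ with $H_0$ deterministic, and choose $k$ uniformly at random. Given $\lambda_k=\lambda$ and the line spanned by $v_k=v$, the matrix $Y_k$ has the law of the compression $Y$ of $H_0-\lambda I+\tau G$ to $v^\perp$, weighted by $(\det Y)^2$.*

*Proof.* Use the coordinates $H=\lambda I+(0\oplus Y)$ on $\mathbb Cv\oplus v^\perp$. The variables $\lambda$ and $Y$ parametrize the diagonal blocks linearly. To first order, moving $v$ in a direction $w\in v^\perp$ changes only the off-diagonal block, by $-Yw$. The real Jacobian is therefore a constant times $(\det Y)^2$. The Gaussian density is a function of $(\lambda,v)$ times the density of the compression. ∎

For a unit vector $v$, define the residual $X(v)=(I-vv^H)H(f(v))v$. Define $a_i,b_i\in v^\perp$ by $df_i(v)w=\operatorname{Re}(a_i^Hw)$ and $b_i=(I-vv^H)C_iv$. For an invertible Hermitian $Y$ on $v^\perp$, put

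$$Jw=Yw-\sum_i b_i\operatorname{Re}(a_i^Hw),\qquad K_{il}=\operatorname{Re}(a_i^HY^{-1}b_l),\qquad \Delta=|\det(I-K)|. \tag{2.4}$$

The map $J$ is real linear, and the matrix determinant lemma gives $|\det_{\mathbb R}J|=\Delta(\det Y)^2$. At an eigenpair, we take for $Y$ the restriction of $H(f(v))-\lambda I$ to $v^\perp$. Then $J$ is the derivative of $X$ along $v^\perp$.

Let $\varphi$ be the density of $\sigma y$, and let $\psi(\nu)=\max_{\|x\|_\infty\le1}\varphi(x-\nu)$. Then

$$\int_{\mathbb R^m}(1+\|\nu\|)\psi(\nu)\,d\nu\lesssim\sigma^{-m}. \tag{2.5}$$

**Lemma 2.2.** *Almost surely, $Y$ is invertible at every eigenpair. For every measurable $\Phi\ge0$ that does not depend on the phase of $v$,*

$$\mathbb E\sum_{\text{eigenpairs}}\Phi(v,Y)\le\int_{\mathbb R^m}\psi(\nu)\,\mathbb E\sum_{k=1}^n\Phi(v_k,Y_k)\,\Delta_k\,d\nu,$$

*where $v_k,Y_k,\Delta_k$ belong to $H^0(\nu)$.*

*Proof.* Consider the triples $(G,\nu,\mathbb Cv)$ for which $v$ is an eigenvector of $H^0(\nu)$. In the coordinates of Lemma 2.1, they form a manifold of dimension $n^2+m$, on which $\det Y=0$ defines a null set. The $C^1$ map to $(G,y)=(G,(f(v)-\nu)/\sigma)\in\mathbb R^{n^2+m}$ sends this set to a null set. This proves the first claim.

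Fix $G$. The remaining eigenpairs correspond to the solutions of

$$\Psi_k(\nu):=f(v_k(\nu))-\nu=\sigma y$$

at which $\lambda_k(\nu)$ is simple. There $\partial v_k/\partial\nu_l=Y_k^{-1}b_l$, so the derivative of $\Psi_k$ is $K-I$. By the area formula, the average of the sum over $y$ equals $\sum_k\int\Phi\,\Delta_k\,\varphi(\Psi_k(\nu))\,d\nu$. Now use $\varphi(\Psi_k(\nu))\le\psi(\nu)$ and average over $G$. ∎

## 3. Number of eigenpairs

### 3.1. Upper bound

The key estimate bounds $\Delta$ in two ways. The second bound improves when many eigenvalues are close together, because the noise then spreads a fixed vector over many eigenvectors.

**Lemma 3.1.** *Fix $p\le m+1$. Let $Y$ have size at least $6p$ and the law of $Y_0+\tau G$ weighted by $(\det Y)^2$, where $Y_0$ is any Hermitian matrix. Define $\Delta$ by (2.4) from $p$ pairs of deterministic vectors $a_i,b_i$ of norm $O(1)$. There are a compression $\tilde Y$ of $Y$ and a number $s=s(\tilde Y)$, at most the $6p$-th smallest singular value of $Y$, such that*

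$$\mathbb E[\Delta\mid\tilde Y]\lesssim\big(1+\min\{\tau^{-1},s\tau^{-2}\}\big)^p.$$

*Proof.* Choose an orthonormal basis whose first $2p$ vectors span a space containing all $a_i,b_i$, and write

$$Y=\begin{bmatrix}Y_{11}&Z^H\\ Z&\tilde Y\end{bmatrix},\qquad Y^{-1}\begin{bmatrix}I_{2p}\\0\end{bmatrix}=\begin{bmatrix}T\\U\end{bmatrix}.$$

Let $s$ be the $4p$-th smallest singular value of $\tilde Y$. By interlacing, every interval loses at most $2p$ eigenvalues under this compression. Hence $s$ has the stated upper bound.

Condition on $\tilde Y$ and diagonalize it, ordering the eigenvalues by modulus. In this proof, $\|\cdot\|_{L^q}$ refers to the unweighted Gaussian law of $(Y_{11},Z)$. The polynomial $\pi=\det Y$ has degree at most $4p$ in these variables.

Let $M$ be a $q\times q$ minor of $T$ or $U$. By Jacobi's identity, $\pm\pi M$ is a $q$-th order derivative of the determinant with respect to entries in the first $2p$ rows. The derivative with respect to one entry is a complex linear combination of at most two derivatives in Hermitian directions. Lemma A.1 therefore gives

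$$\|\pi M\|_{L^4}\lesssim\tau^{-q}\|\pi\|_{L^2}. \tag{3.1}$$

For a second bound, take the first $4p$ rows of $ZT+\tilde YU=0$. They read $Z_1T=-\Theta U_1$ with $\|\Theta\|=s$, so $T=-Z_1^\dagger\Theta U_1$. The matrix $Z_1$ is $4p\times2p$ and has independent Gaussian entries of variance $\tau^2$, with arbitrary means.

The quantity $\|Z_1^\dagger\|_F^2$ is the sum of the inverse squared distances from each column to the span of the others. Apply Lemma A.2 to the corresponding projectors, which have rank $2p+1$. It gives $\mathbb E\|Z_1^\dagger\|^{4p}\lesssim\tau^{-4p}$.

Let $M_q$ be the largest modulus of a $q\times q$ minor of $T$, with $M_0=1$. By the Cauchy–Binet formula, $M_q$ is at most a constant times $(s\|Z_1^\dagger\|)^q$ times the largest such minor of $U_1$. Hölder's inequality and (3.1) give $\|\pi M_q\|_{L^2}\lesssim(s/\tau^2)^q\|\pi\|_{L^2}$ for $q\le p$. Together with (3.1) for $T$, this yields

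$$\|\pi M_q\|_{L^2}\lesssim\min\{\tau^{-1},s\tau^{-2}\}^q\,\|\pi\|_{L^2}.$$

Finally, $K$ is half the sum of the matrix $(a_i^HTb_l)$ and its complex conjugate. Expanding the determinant gives $\Delta\lesssim\sum_{q+q'\le p}M_qM_{q'}$. The weighted conditional expectation is $\|\pi^2\Delta\|_{L^1}/\|\pi\|_{L^2}^2$, so the Cauchy–Schwarz inequality completes the proof. ∎

**Theorem 3.2.** *Under (2.1) and (2.3),*

$$\mathbb E\,\mathcal N\lesssim n^{(m+1)/2}\,\sigma^{-(2m+1)}.$$

*Moreover, let $g\ge1$. The expected number of eigenpairs for which $H(f(v))$ has at least $6m$ further eigenvalues within $g/n$ of $\lambda$ is $O\big(n(g/\sigma^3)^m\big)$.*

*Proof.* Write $\Gamma_k=\Gamma_k^{(6m)}$. The vectors $a_i,b_i$ depend only on $v_k$. Lemmas 2.1 and 3.1 therefore give, for each $\nu$,

$$\mathbb E\sum_k\Delta_k\lesssim\mathbb E\sum_k\big(1+\min\{\tau^{-1},\Gamma_k\tau^{-2}\}\big)^m\lesssim n+\tau^{-(m+1)}\,\mathbb E\sum_k\Gamma_k.$$

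In the last step, one factor of the minimum is bounded by $\Gamma_k\tau^{-2}$ and the others by $\tau^{-1}$.

For $k\le n-6m$ we have $\Gamma_k\le\lambda_{k+6m}-\lambda_k$. The sum telescopes, giving $\sum_k\Gamma_k\le24m\|H^0(\nu)\|$. Its expectation is $O(1+\|\nu\|)$. Since $n\le\tau^{-(m+1)}$, Lemma 2.2 and (2.5) prove the first claim.

For the second claim, take $\Phi=\mathbf 1\{\Gamma_k\le g/n\}$. This is at most $\mathbf 1\{s(\tilde Y)\le g/n\}$, so Lemma 3.1 gives $\mathbb E\sum_k\Phi\Delta_k\lesssim n(1+g/\sigma^2)^m$. Apply Lemma 2.2 again. ∎

The same estimate controls the conditioning of all eigenpairs at once.

**Proposition 3.3.** *The probability that some eigenpair has $s_{\min}(J)\le\epsilon$ is $O(\epsilon\,n^3\tau^{-(m+1)}\sigma^{-m})$.*

*Proof.* View $J$ as a real matrix. Then $|\det J|=s_{\min}(J)\|\operatorname{adj}J\|$. Each of the $O(n^2)$ entries of the adjugate has the form $\det(J+e_\alpha e_\beta^T)-\det J$. Both matrices are of the type (2.4), with at most $m+1$ pairs of vectors. Lemmas 2.1 and 3.1 give

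$$\mathbb E\sum_k\Delta_k\mathbf 1\{s_{\min}(J_k)\le\epsilon\}\lesssim\epsilon\,n^3\tau^{-(m+1)}.$$

The claim follows from Lemma 2.2 and (2.5). ∎

In particular, all eigenpairs are almost surely nondegenerate. They are the zeros of a vector field on $\mathbb{CP}^{n-1}$, whose Euler characteristic is $n$. The Poincaré–Hopf theorem gives $\mathcal N\ge n$. For $m=1$ and fixed $\sigma$, the expected number of eigenpairs is therefore of exact order $n$, as for a linear problem.

### 3.2. Sharpness

The following theorem is proved in Appendix B.

**Theorem 3.4.** *There is $\sigma_0(m)>0$ such that, for $1/n\le\sigma\le\sigma_0$, some data in the quadratic case with $Q_i=I$ satisfy*

$$\mathbb E\,\mathcal N\gtrsim\min\Big\{n,\ \frac{\sqrt n}{\sigma\log^2n}\Big\}^{m+1}.$$

*The bound also holds for the number of distinct tuples $(\lambda,f(v))$.*

For fixed $\sigma\le\sigma_0$, this matches Theorem 3.2 up to logarithms.

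For $\sigma=1/n$, it gives problems with $\gtrsim n^{m+1}$ distinct tuples. The eigenpairs are nondegenerate, so they persist on an open set of data. A nonsingular multiparameter eigenvalue problem that contains these tuples must have operator determinants of size $\gtrsim n^{m+1}$.

## 4. Local reduction

This section shows that, while $\mu$ moves over a distance of almost $\tau$, each eigenvector of $H(\mu)$ is determined by boundedly many unknowns. This distance can exceed the eigenvalue spacing by a factor of almost $\sqrt n$, so the usual gap condition of perturbation theory does not apply.

### 4.1. Matrix elements between nearby eigenvectors

For $\eta=\operatorname{Im}z>0$, write $S(z)=\|(H-zI)^{-1}\|_F$.

**Lemma 4.1.** *Let $w,\phi$ be orthonormal, and let $H$ be a random Hermitian matrix with $Hw$ deterministic. Suppose its compression to $w^\perp$ has the law of $Y_0+\tau G$ weighted by $|\pi|^2$. Here $\pi$ is a nonzero polynomial of degree at most two in the entries of the row and column of $\phi$.*

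*Fix $z$, $t\ge2$ and $\rho\ge3$. Except with probability $9(e/t^2)^{\rho/2}$, the condition $\eta^2S(z)^2\ge\rho+3$ implies*

$$|\phi^Hv_j|\le\frac{5t}{\tau S(z)}\qquad\text{for all }j\text{ with }|\lambda_j-z|\le2\eta.$$

*Proof.* Let $\tilde H$ be the compression to $\{w,\phi\}^\perp$. Let $x_w,x_\phi,\tilde v_j$ be the components of $Hw,H\phi,v_j$ in this space. The eigenvalue equation gives

$$(w^Hv_j)x_w+(\phi^Hv_j)x_\phi=-(\tilde H-\lambda_jI)\tilde v_j.$$

Let $M$ be $(\tilde H-zI)^{-1}$ followed by the orthogonal projector onto the complement of $(\tilde H-zI)^{-1}x_w$. Applying $M$ gives

$$|\phi^Hv_j|\,\|Mx_\phi\|\le1+|\lambda_j-z|/\eta\le3.$$

The function $x\mapsto\eta^2/|x-z|^2$ is at most one, and its superlevel sets are intervals. By interlacing, its sum over the spectrum decreases by at most two from $H$ to $\tilde H$. The projection removes at most one more. Hence $\eta^2\|M\|_F^2\ge\eta^2S(z)^2-3$. Since $\|M\|\le1/\eta$, the condition on $S(z)$ implies

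$$\|M\|_F^2\ge\rho\|M\|^2,\qquad \|M\|_F^2\ge S(z)^2/2.$$

The conclusion can therefore fail only if $\|M\|_F^2\ge\rho\|M\|^2>0$ and $\|Mx_\phi\|\le\tau\|M\|_F/t$. Given $\tilde H$, this event has unweighted probability at most $(e/t^2)^\rho$ by Lemma A.2. By Cauchy–Schwarz and Lemma A.1, its weighted probability is at most nine times the square root of this number. ∎

**Theorem 4.2.** *Fix $\beta>0$ and $D\ge2$. There is an integer $r=r(\beta,D)$ with the following property. Let $H=H_0+\tau G$, with $\tau$ as in (2.3), where $H_0$ and $C$ are deterministic Hermitian matrices with $\|H_0\|\le n$ and $\|C\|\le1$. With probability at least $1-n^{-D}$, for every $k$,*

$$\pm\big(C-(v_k^HCv_k)I\big)\preceq\frac{n^\beta}{\tau}\,W_k,\qquad W_k:=|H-\lambda_kI|+\Gamma_k^{(r)}I. \tag{4.1}$$

*Proof.* Write $C_{jl}=v_j^HCv_l$ and $t=n^{\beta/2}$.

*Choice of $r$.* The entries of $\operatorname{adj}Y$ are first derivatives of $\det Y$. As in (3.1), Lemmas 2.1 and A.1 give $\mathbb E\sum_k\|Y_k^{-1}\|_F^2\lesssim n^3\tau^{-2}\le n^6$. Except with probability $o(n^{-D})$, all eigenvalue gaps therefore exceed $\delta=n^{-D-3}$, and $\|H\|\le2n$.

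Let $\mathcal Z$ be a grid of mesh $\delta/100$ in $\{|z|\le20n,\ \operatorname{Im}z>0\}$. Its size is polynomial in $n$. Choose a constant integer $\rho\ge3$ with $n|\mathcal Z|(e/t^2)^{\rho/2}=o(n^{-D})$. Put $r=3(\rho+3)$ and $\Gamma_k=\Gamma_k^{(r)}$.

For indices $j,k$, let $d_{jk}=|\lambda_j-\lambda_k|+\Gamma_k$. Choose $z_{jk}\in\mathcal Z$ within $d_{jk}/100$ of $\lambda_k+\mathrm i\,d_{jk}$. At this point $\eta\le2d_{jk}$. Moreover, $\lambda_j$ and the $r+1$ eigenvalues nearest to $\lambda_k$ lie within $\sqrt3\,\eta$ of $z_{jk}$. Hence $\eta^2S(z_{jk})^2\ge\rho+3$.

*Off-diagonal entries.* Choose $l$ uniformly and condition on its eigenpair. By Lemma 2.1, we may apply Lemma 4.1 with $w=v_l$ and $\phi$ proportional to $(I-v_lv_l^H)Cv_l$. If that vector vanishes, any $\phi$ will do. Take a union bound over $l$ and $\mathcal Z$, and then use $z=z_{kk}$. Except with probability $o(n^{-D})$, we obtain $|C_{kl}|\le10t\Gamma_k/\tau$ for all $k\ne l$. By symmetry,

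$$|C_{kl}|^2\le100\,t^2\,\Gamma_k\Gamma_l/\tau^2,\qquad k\ne l. \tag{4.2}$$

*Diagonal entries.* Fix $z\in\mathcal Z$. Let $\xi$ be an independent standard complex Gaussian vector, and put $u=(H-zI)^{-1}\xi$. The joint density of $(H,u)$ is proportional to the density of $H$ times

$$|\det(H-zI)|^2\,e^{-\|(H-zI)u\|^2}.$$

Given $u$ and $Hu$, the exponential is constant. Lemma 4.1 thus applies with $w=u/\|u\|$, with $\pi=\det(H-zI)$, and with $\phi$ proportional to $Cw-(w^HCw)w$.

By Markov's inequality and a union bound, all $H$ outside an event of probability $o(n^{-D})$ have the following property. For every $z\in\mathcal Z$, the assertion of Lemma 4.1 fails with probability at most $1/400$ over $\xi$.

Fix such an $H$, let $j\ne k$, and take $z=z_{jk}$. With $u_l=v_l^Hu$, define

$$q=u_k\,v_j^HCu-u_j\,v_k^HCu.$$

This expression is unchanged if $Cu$ is replaced by $Cu-(w^HCw)u$. So, except with probability $1/400$,

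$$|q|\le\frac{5t\,(|u_j|+|u_k|)\,\|u\|}{\tau S(z)}.$$

The right side has mean at most $10t/(\tau\eta)$. Since $q$ is quadratic in $\xi$, Lemma A.1 gives

$$\tfrac19\|q\|_{L^2}\le\|q\|_{L^1}\le\frac{10t}{\tau\eta}+\tfrac1{20}\|q\|_{L^2}.$$

The $u_l$ are independent centered complex Gaussians of variance $|\lambda_l-z|^{-2}$, so their monomials are orthogonal. The coefficient of $u_ju_k$ in $q$ is $C_{jj}-C_{kk}$. Hence $\|q\|_{L^2}\ge|C_{jj}-C_{kk}|/(3\eta^2)$, and

$$|C_{jj}-C_{kk}|\lesssim t\,d_{jk}/\tau. \tag{4.3}$$

*Summation.* Use (4.3) for the diagonal part, and (4.2) for the Frobenius norm of the rest:

$$\big\|W_k^{-1/2}(C-C_{kk}I)W_k^{-1/2}\big\|\lesssim\frac t\tau\Big(1+\sum_j\frac{\Gamma_j}{d_{jk}}\Big).$$

Every term of the sum is at most one, since $r+1$ eigenvalues lie within $d_{jk}$ of $\lambda_j$. For $j\ge k+r$, we have $\Gamma_j\le d_{jk}-d_{j-r,k}$, and thus $\Gamma_j/d_{jk}\le\log(d_{jk}/d_{j-r,k})$. These terms telescope, as do the terms with $j\le k-r$.

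Since $\delta\le d_{jk}\le8n$, the sum is $O(\log n)$. This proves (4.1) for large $n$. ∎

### 4.2. Reduced eigenvectors

From now on we consider the quadratic case. Fix $0<\gamma<1$ and $D\ge2$, and set $\omega=n^{\gamma/(4m)}$. Let $h$ be the largest power of $1/2$ with $h\le\tau/(8m\omega)$. Divide $[-1,1]^m$ into closed cubes of half-side $h$, called *cells*. Their number is

$$h^{-m}\lesssim(\omega/\tau)^m=o(n^{2m}).$$

Apply Theorem 4.2 conditionally on $y$, with $n^\beta=\omega$ and with $D+2m+2$ in place of $D$. This fixes $r$. With probability at least $1-n^{-D-1}$, we have $\|\tilde A\|\le n$, and (4.1) holds for $H(x)$ at every cell center $x$ and for all the matrices $C_i$, $P_i$ and $Q_i/\kappa$. Call this event $\mathcal G$.

Fix a center $x$ and an index $k$, and use the eigenvalues and eigenvectors of $H(x)$. Put $\Gamma=\Gamma_k^{(r)}$. Let the columns of $V$ be the eigenvectors with $|\lambda_j-\lambda_k|<\Gamma$; there are at most $r$. Let $N$ be zero on their span and equal to $(H(x)-\lambda_kI)^{-1}$ on its orthogonal complement. Define

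$$E(\delta)=\sum_i\delta_i\big(C_i-(v_k^HC_iv_k)I\big),\qquad u_p(\delta,\zeta,\xi)=\sum_{q=0}^{p-1}\big(N(E(\delta)+\zeta I)\big)^qV\xi. \tag{4.4}$$

Since $V^Hu_p=\xi$, we have $\|u_p\|\ge\|\xi\|$.

**Lemma 4.3.** *Assume $\mathcal G$. Let $\|\delta\|_\infty\le h$, and let $v$ be any eigenvector for the $k$-th eigenvalue of $H(x+\delta)$. After scaling $v$, there are a real $\zeta$ with $|\zeta|\le\Gamma/8$ and a unit vector $\xi$ such that, for all $p\ge1$,*

$$\|v-u_p(\delta,\zeta,\xi)\|\le2^{2-p}.$$

*Moreover, $\|f(v)-f(v_k)\|_\infty\lesssim\omega\Gamma/\tau$.*

*Proof.* Write $W=W_k$ and $E=E(\delta)$. By (4.1), $\pm E\preceq W/8$. The matrices $H(x+\delta)$ and $H(x)-E$ differ by a multiple of $I$. Let $\lambda_k+\zeta$ be the $k$-th eigenvalue of the latter. The functions $s\mapsto s\pm(|s|+\Gamma)/8$ are increasing, so the min-max principle gives $|\zeta|\le\Gamma/8$.

The equation $(H(x)-\lambda_kI)v=(E+\zeta I)v$ implies

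$$v=VV^Hv+N(E+\zeta I)v.$$

We have $\|W^{1/2}NW^{1/2}\|\le2$ and $\|W^{-1/2}(E+\zeta I)W^{-1/2}\|\le1/4$. Thus $N(E+\zeta I)$ has norm at most $1/2$ with respect to $\|W^{1/2}\cdot\|$. In particular $\xi=V^Hv\ne0$, and we scale so that $\|\xi\|=1$.

Now $\|W^{1/2}V\xi\|\le\sqrt{2\Gamma}$ and $W\succeq\Gamma I$. The Neumann series gives the error bound, and also $v^HWv\le8\Gamma\le8\Gamma\|v\|^2$. By (4.1), the Rayleigh quotients of $P_i$ and $Q_i$ at $v$ and at $v_k$ differ by $O(\omega\Gamma/\tau)$. Together with (2.2), this proves the last claim. ∎

The lemma does not require the eigenvalue of $H(x+\delta)$ to be simple, so eigenvalue crossings need no separate treatment.

## 5. Numerical methods

We count operations in exact arithmetic and charge $O(d^3)$ for a dense eigenvalue problem of size $d$. This includes finding the roots of a polynomial of degree $d$.

We also use the following result [4, Chapter 13]. Suppose a set is defined by a fixed number of polynomial equations and inequalities of degree at most $d$ in a fixed number of real variables. Then $d^{O(1)}$ operations produce a finite subset that meets each of its connected components.

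A list of unit vectors *resolves* a set of eigenpairs if:

- every vector $u$ in the list has residual $\|X(u)\|\le n^{-D}$; and
- each eigenpair $(\lambda,v)$ in the set has its own representative $u$ in the list, for which the angle between $u$ and $v$ and the error $|u^HH(f(u))u-\lambda|$ are at most $n^{-D}$.

### 5.1. All eigenpairs

Set

$$\epsilon_0=n^{-D-3m-7},\qquad \varrho=\epsilon_0/n^2,\qquad \epsilon=\epsilon_0\varrho/100,\qquad p=\lceil\log_2(n^2/\epsilon)\rceil.$$

For a center $x$ and an index $k$, let $\mathcal S_{x,k}$ be the set of $(\delta,\zeta,\xi)$ such that

$$\|\delta\|_\infty\le h,\quad|\zeta|\le\Gamma/8,\quad\|\xi\|=1,\quad\|f(u_p)-x\|_\infty\le2h,\quad\big\|X(u_p/\|u_p\|)\big\|^2\le\epsilon^2.$$

After clearing positive denominators, these are polynomial conditions of degree $O(\log n)$ in at most $m+1+2r$ real variables.

**Algorithm 1 (cell method).** The input is a set of cells and a set of indices.

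1. For each cell, compute the eigendecomposition of $H(x)$ at its center $x$.
2. For each index $k$, form the polynomial (4.4) and sample every connected component of $\mathcal S_{x,k}$. The resulting vectors $u_p/\|u_p\|$ are the candidates.
3. Keep a candidate unless it is within angle $\varrho/2$ of a candidate already kept from a center $x'$ with $\|x'-x\|_\infty\le5h$.

**Lemma 5.1.** *Algorithm 1 uses $n^3\log^{O(1)}n$ operations and produces at most $n\log^{O(1)}n$ candidates per cell. With probability at least $1-2n^{-D-1}$, for every input, its output resolves the eigenpairs that have an input index and have $f(v)$ in an input cell.*

*Proof.* The polynomial $u_p$ has $O(p^{m+1})$ vector coefficients, each obtained with $O(1)$ matrix-vector products. Forming and sampling $\mathcal S_{x,k}$ therefore costs $n^2\log^{O(1)}n$ per index, and gives $\log^{O(1)}n$ candidates. Step 3 compares each candidate with those of $O(1)$ cells. This proves the cost bound.

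By Proposition 3.3, we may assume both $\mathcal G$ and that $s_{\min}(J)\ge\epsilon_0$ at every eigenpair. The first two derivatives of $X$ on the unit sphere are $O(n)$. If a unit vector $u$ has angle $\theta\le\varrho$ with an eigenvector $v$, Taylor's theorem gives

$$\|X(u)\|\ge\epsilon_0\theta/2. \tag{5.1}$$

Distinct eigenvectors are thus more than $\varrho$ apart. Also, a candidate within $\varrho$ of $v$ is in fact within $\varrho/50$.

Let $v$ have index $k$, with $f(v)=x+\delta$ in the cell of $x$. Lemma 4.3 gives parameters for which $u_p$ is within $4\epsilon/n^2$ of a multiple of $v$. These parameters belong to $\mathcal S_{x,k}$. By (5.1), the image of their connected component under $u_p$ cannot reach angle $\varrho$ from $v$. The sample from this component therefore gives a candidate within $\varrho/50$ of $v$.

If Step 3 discards this candidate, then a kept candidate lies within $\varrho$ of $v$, and hence within $\varrho/50$. Its eigenvalue error is $O(n\varrho)\le n^{-D}$. Every candidate has residual at most $\epsilon\le n^{-D}$. ∎

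**Theorem 5.2.** *In the quadratic case, apply Algorithm 1 to all cells and indices. It uses at most*

$$n^{3+m/2+\gamma}\,\sigma^{-m}$$

*operations. With probability at least $1-n^{-D}$, it resolves all eigenpairs of the perturbed problem.*

*Proof.* Every eigenpair has $f(v)\in[-1,1]^m$, and there are $O(n^{\gamma/4}\tau^{-m})$ cells. Apply Lemma 5.1. ∎

By Theorem 3.4, for small fixed $\sigma$ the output alone can consist of $n^{(m+3)/2-o(1)}$ numbers. The coefficient $1/2$ of $m$ in the exponent is therefore optimal.

### 5.2. Randomly oriented nonlinearities

Most cells can be skipped if the nonlinearities are not aligned with the other data.

**Theorem 5.3.** *In the quadratic case, replace all $P_i,Q_i$ by $UP_iU^H,UQ_iU^H$, where $U$ is an independent Haar unitary matrix. Put $\bar\mu_i=\operatorname{tr}P_i/\operatorname{tr}Q_i$. Apply Algorithm 1 to all indices and to the cells that meet the box $\|\mu-\bar\mu\|_\infty\le\omega/\sqrt n$. It uses at most*

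$$n^{3+\gamma}\,\sigma^{-m}$$

*operations. With probability at least $1-n^{-D}$, it resolves all eigenpairs of the perturbed problem, and $\mathcal N\le n^{1+\gamma}\sigma^{-m}$.*

*Proof.* For each $x$ and $k$, the coefficients of $u_p$ span a space of dimension $d=O(\log^{m+1}n)$. There are polynomially many such spaces, and they do not depend on $U$.

Let $a$ be a fixed unit vector, and let $P$ be Hermitian with $\|P\|\le\kappa$. Concentration on the sphere [16] gives

$$\mathbb P\big(|a^HUPU^Ha-\operatorname{tr}P/n|>s\big)\le2e^{-cns^2},\qquad c=c(\kappa)>0.$$

Take $s=\log n/\sqrt n$, polarize in an orthonormal basis of each space, and apply a union bound. Except with probability $n^{-D-1}$, every nonzero $u$ in each of these spaces satisfies $\|f(u)-\bar\mu\|_\infty\lesssim d\log n/\sqrt n$.

By Lemma 4.3, every eigenpair then has $f(v)$ in the stated box. The box meets $O((\omega^2/\sigma)^m)$ cells. All claims follow from Lemma 5.1, applied conditionally on $U$. ∎

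**Remark 5.4.** Theorems 5.2 and 5.3 also hold for $\tilde A=A+\tau G$, with a smaller power of $n$ as $\epsilon_0$. Their proofs need the randomness of $y$ only in Proposition 3.3, whose proof uses neither the bound on $A$ nor the relation between the two noise levels.

To apply that proposition, put $s=\tau/\sqrt{2mn}$. In the Frobenius inner product, $s\sum_iy_iC_i$ has covariance at most $\tau^2/2$ times the identity. So $\tau G$ has the law of an independent sum $\tau G'/\sqrt2+s\sum_iy_iC_i+G''$, with $G'$ a GUE matrix and $G''$ Gaussian. Now condition on $G''$.

### 5.3. Dense parts of the spectrum

The next result allows any relation between the unperturbed data, such as $P_i=C_i$. It assumes instead that the eigenvalues near a given index are closely spaced.

Fix $k$ and $g\ge1$. Put $\Lambda=\omega^3g/\sigma^2$, and let $F(\mu)$ be the value of $f$ at the $k$-th eigenvector of $H(\mu)$.

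**Algorithm 2 (pruned cell method).**

1. Subdivide $[-1,1]^m$ dyadically down to half-side $h$. Discard a cube with center $x$ and half-side $b$, without subdividing it, if $\|F(x)-x\|_\infty>\Lambda b$.
2. Apply Algorithm 1 to the remaining cells and the index $k$.

**Theorem 5.5.** *In the quadratic case, the expected cost of Algorithm 2 for the perturbed problem is at most $n^{3+\gamma}(g/\sigma^3)^m$. Except with probability $n^{-D}$, the following holds. If, for every $\mu\in[-1,1]^m$, at least $\log n$ eigenvalues of $H(\mu)$ lie within $g/n$ of its $k$-th eigenvalue, then the output resolves all eigenpairs of index $k$.*

*Proof.* Assume $\mathcal G$ and the spacing condition. Then $\Gamma_k^{(r)}\le g/n$ at every cell center. By Lemma 4.3, the function $f$ varies by

$$O\big(\omega g/(n\tau)\big)=O(\omega^2g\sigma^{-2}h)$$

over the $k$-th eigenvectors belonging to one closed cell. Any two points in a dyadic cube of half-side $b$ are joined by a chain of at most $b/h$ cells in which consecutive cells touch. If the cube contains $f(v)$ for an eigenpair of index $k$, it follows that

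$$\|F(x)-x\|_\infty\le\|F(x)-f(v)\|_\infty+b\le\Lambda b.$$

Such a cube is never discarded, and Lemma 5.1 proves correctness.

For the cost, condition on $G$ and write $F(x)=F^0(x-\sigma y)$, where $F^0$ does not depend on $y$. The expected number of cubes of half-side $b$ that pass the test is

$$\int\sum_x\varphi(x-\nu)\,\mathbf 1\{\|F^0(\nu)-x\|_\infty\le\Lambda b\}\,d\nu\le(\Lambda+1)^m\int\psi\lesssim(\Lambda/\sigma)^m.$$

There are $O(\log n)$ levels, and each surviving cube causes $n^3\log^{O(1)}n$ operations. ∎

**Example 5.6.** Let $A,C_1,\dots,C_m$ be independent GUE matrices divided by $3\sqrt n$, and take $P_i=C_i$ and $Q_i=I$. The normalization holds with high probability, and given $y$, each $H(\mu)$ is a scaled GUE matrix.

By [12], the bulk eigenvalues of $G/\sqrt n$ lie within $n^{-1+\gamma}$ of the semicircle quantiles, except with probability smaller than any power of $1/n$. A net in $\mu$ and Weyl's inequality then verify the spacing condition with high probability, for $g=n^{2\gamma}$ and for all $k$ with $k/n$ in a fixed compact subset of $(0,1)$.

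## 6. Conclusion and outlook

A Hermitian NEPv with $m$ quadratic rational terms can have of the order of $n^{m+1}$ eigenpairs. For normalized data, the perturbation (2.3) with fixed $\sigma$ halves this exponent, and in general no further reduction is possible. All eigenpairs of the perturbed quadratic problem can be approximated using eigendecompositions of size $n$ and polynomial problems in boundedly many variables. The exponent of $n$ in the cost is independent of $m$ for randomly oriented nonlinearities, and for indices in a dense part of the spectrum.

These results are asymptotic in $n$, and the constants depend on $m$. They do not cover a full Gross–Pitaevskii discretization, where $m=n$. The algorithms have not been implemented, and their floating-point behavior has not been analyzed. A practical version would need a faster solver for the local problems, for which small linearizations of the kind in [14] are natural candidates.

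## Appendix A. Technical lemmas

**Lemma A.1.** *Let $\pi$ be a complex polynomial of degree at most $d$ in independent standard real Gaussian variables, and let $e$ be a unit direction. Then*

$$\|\pi\|_{L^4}\le3^{d/2}\|\pi\|_{L^2},\qquad\|\pi\|_{L^2}\le3^d\|\pi\|_{L^1},\qquad\|\partial_e\pi\|_{L^2}\le\sqrt d\,\|\pi\|_{L^2}.$$

*Proof.* The first inequality is Gaussian hypercontractivity [13, Chapter 5]. The second follows from it and $\|\pi\|_{L^2}\le\|\pi\|_{L^1}^{1/3}\|\pi\|_{L^4}^{2/3}$. For the third, rotate $e$ to a coordinate direction and expand in orthonormal Hermite polynomials, which satisfy $h_j'=\sqrt j\,h_{j-1}$. ∎

**Lemma A.2.** *Let $x$ be a fixed vector plus $\tau$ times a standard complex Gaussian vector. If $\|M\|_F^2\ge\rho\|M\|^2>0$ and $t\ge2$, then*

$$\mathbb P\big(\|Mx\|\le\tau\|M\|_F/t\big)\le(e/t^2)^\rho.$$

*Proof.* Scale so that $\tau=\|M\|=1$. Let $a_j\in[0,1]$ be the squared singular values, with sum $a\ge\rho$. A nonzero mean only decreases the Laplace transform of $\|Mx\|^2$, so

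$$\mathbb E\,e^{-t^2\|Mx\|^2}\le\prod_j(1+t^2a_j)^{-1}\le(1+t^2)^{-a}.$$

Markov's inequality bounds the probability by $(e/t^2)^a\le(e/t^2)^\rho$. ∎

## Appendix B. Proof of Theorem 3.4

We construct many crossings of $m+1$ eigenvalues, separated by slightly more than $\tau$. We then show that each crossing produces an eigenpair with probability bounded below. All $o(1)$ terms are uniform in $\sigma$ and in the crossing.

*A model problem.* For $\xi\in\mathbb R^{m+1}$, let $\theta$ be the largest eigenvalue of $\operatorname{diag}(\xi)+\mathbf 1\mathbf 1^T$, with unit eigenvector $x$. Define

$$\Phi_0(\xi)=\big(\theta,\ |x_1|^2-|x_0|^2,\ \dots,\ |x_m|^2-|x_0|^2\big).$$

At $\xi^0=-(m+1)\mathbf 1$, this eigenvalue is simple and $\Phi_0=0$. First-order perturbation theory gives

$$d\theta=\frac1{m+1}\sum_id\xi_i,\qquad d(|x_i|^2-|x_0|^2)=\frac{2(d\xi_i-d\xi_0)}{(m+1)^2},$$

so the derivative is invertible. By Brouwer degree, there is a closed ball $\mathcal B$ around $\xi^0$ on which $\theta$ stays simple and every continuous map sufficiently close to $\Phi_0$ has a zero.

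*The data.* Let $c_0>0$ be small, and put $s=\tau\log^2n$ and $\ell=\lfloor\min\{c_0/s,\ n/(2m+2)\}\rfloor$. Label $(m+1)\ell$ coordinates by $(i,j)$, with $0\le i\le m$ and $1\le j\le\ell$, and call them active. Let $\Pi_i$ project onto the active coordinates with first label $i$.

Let $A$ be diagonal, with entry $js$ at $(i,j)$ and entry $1$ at the remaining, passive, coordinates. For $1\le i\le m$, set

$$C_i=\Pi_i,\qquad P_i=\Pi_i-\Pi_0,\qquad Q_i=I.$$

Denote the active, passive and coupling blocks of $G$ by $G_a$, $G_p$ and $Z$. Fix $j_0,\dots,j_m$, and let $T=\{(i,j_i):0\le i\le m\}$.

*Eliminating the passive block.* With probability $1-o(1)$, both $\tau\|G_p\|$ and $\tau\|Z\|$ are at most $3\sigma$. For small $\sigma_0$ and $|\lambda|\le1/4$, the matrix $R(\lambda)=((1-\lambda)I+\tau G_p)^{-1}$ then satisfies $0\prec R\preceq2I$. The function $\Sigma=\tau^2\operatorname{tr}R$ obeys $0<\Sigma\le2\sigma^2$ and $0<\Sigma'\le4\sigma^2$.

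Let $\lambda^0$ be the solution of $\lambda^0+\Sigma(\lambda^0)=j_0s$. It depends only on $G_p$ and $j_0$. For $\xi\in\mathcal B$, set

$$\lambda=\lambda^0-\tau\xi_0,\qquad\nu_i=(j_i-j_0)s+\tau(\xi_0-\xi_i).$$

The Schur complement of the passive block in $H^0(\nu)-\lambda I$ is

$$\Omega+\tau(\Xi+G_a+E+E').$$

Here $\Omega$ and $\Xi$ are diagonal, with entries $(j-j_i)s$ and $\xi_i$ at $(i,j)$, and

$$E=\tau\big(\operatorname{tr}R(\lambda^0)\,I-Z^HR(\lambda^0)Z\big),\qquad E'=\tau Z^H\big(R(\lambda^0)-R(\lambda)\big)Z.$$

We have $\|E'\|=O(\sigma^2)$. Given $G_p$, each entry of $E$ has second moment $\tau^2\|R(\lambda^0)\|_F^2\le4\sigma^2$.

*Eliminating the other active coordinates.* Let $T'$ be the set of active coordinates outside $T$, and let $W$ be the restriction of $|\Omega|$ to $T'$. Then $W\succeq sI$ and $\tau\operatorname{tr}W^{-1}=O(1/\log n)$. By the second moment bounds and Markov's inequality, with probability $1-o(1)$,

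$$\tau\big\|W^{-1/2}(G_a+E)_{T'T'}W^{-1/2}\big\|_F=o(1),\qquad\tau^{1/2}\big\|W^{-1/2}(G_a+E)_{T'T}\big\|_F=o(1).$$

The same estimates hold in spectral norm for $\Xi+E'$, uniformly on $\mathcal B$, because $\tau/s\to0$.

The $T'$ block is therefore invertible. Eliminating it leaves a Hermitian matrix $\tau M(\xi)$, continuous in $\xi$, with

$$M(\xi)=\operatorname{diag}(\xi)+(G_a)_{TT}+E_{TT}+O(\sigma^2)+o(1).$$

Back substitution extends a unit vector $x$ on $T$ to a vector $v$. Its $T'$ part has norm $o(1)$, and its passive part has norm $O(\sigma)$. If $M(\xi)x=0$, then $H^0(\nu)v=\lambda v$.

*Existence of an eigenpair.* With probability at least $1/2$, all these estimates hold together with $\|E_{TT}\|+\sigma\|y\|=O(\sigma)$. This event is independent of $(G_a)_{TT}$. For any fixed $\epsilon>0$, that block lies within $\epsilon$ of $\mathbf 1\mathbf 1^T$ with a probability $c(m,\epsilon)>0$.

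On the intersection of these events, let $\theta(\xi)$ be the largest eigenvalue of $M(\xi)$, and let $v(\xi)$ be the extension of its eigenvector. The map

$$\xi\mapsto\big(\theta(\xi),\ f(v(\xi))-\nu-\sigma y\big)$$

is continuous on $\mathcal B$ and differs from $\Phi_0$ by $O(\epsilon+\sigma_0+c_0)+o(1)$. If $\epsilon,\sigma_0,c_0$ are small enough in terms of $m$, it has a zero. That zero gives an eigenpair of the perturbed problem.

Its parameters $(\lambda,\nu)$ lie within $O(\tau)=o(s)$ of the point $\big(\lambda^0,((j_i-j_0)s)_i\big)$. For different $T$, these points are at least $s/2$ apart, since $0<\Sigma'\le1$. The resulting tuples $(\lambda,f(v))=(\lambda,\nu+\sigma y)$ are therefore distinct. Summing over the $\ell^{m+1}$ choices of $T$ proves the theorem. ∎

## References

1. M. Aizenman, R. Peled, J. Schenker, M. Shamis and S. Sodin, *Matrix regularizing effects of Gaussian perturbations*, Commun. Contemp. Math. 19 (2017); arXiv:1509.01799.
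2. D. Armentano, C. Beltrán, P. Bürgisser, F. Cucker and M. Shub, *A stable, polynomial-time algorithm for the eigenpair problem*, J. Eur. Math. Soc. 20 (2018).
3. J. Banks, J. Garza-Vargas, A. Kulkarni and N. Srivastava, *Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time*, Found. Comput. Math. 23 (2023).
4. S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.
5. Y. Cai, L.-H. Zhang, Z. Bai and R.-C. Li, *On an eigenvector-dependent nonlinear eigenvalue problem*, SIAM J. Matrix Anal. Appl. 39 (2018).
6. G. Cipolloni, L. Erdős and J. Henheik, *On a Rosenzweig-Porter-type model*, arXiv:2607.02446.
7. G. Cipolloni, L. Erdős, J. Henheik and O. Kolupaiev, *Gaussian fluctuations in the equipartition principle for Wigner matrices*, arXiv:2301.05181.
8. G. Cipolloni, L. Erdős, J. Henheik and O. Kolupaiev, *Eigenvector decorrelation for random matrices*, arXiv:2410.10718.
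9. R. Claes, E. Jarlebring, K. Meerbergen and P. Upadhyaya, *Linearizable eigenvector nonlinearities*, SIAM J. Matrix Anal. Appl. 43 (2022).
10. R. Claes, K. Meerbergen and S. Telen, *Contour integration for eigenvector nonlinearities*, arXiv:2205.12367.
11. L. Erdős, B. Schlein and H.-T. Yau, *Local semicircle law and complete delocalization for Wigner random matrices*, Comm. Math. Phys. 287 (2009).
12. L. Erdős, H.-T. Yau and J. Yin, *Rigidity of eigenvalues of generalized Wigner matrices*, Adv. Math. 229 (2012).
13. S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997.
14. V. Janssens, K. Meerbergen and W. Michiels, *Linearizing a nonlinear eigenvalue problem with quadratic rational eigenvector nonlinearities*, arXiv:2510.02900.
15. E. Jarlebring and V. P. Lithell, *From eigenvector nonlinearities with quadratic structure to eigenvalue nonlinearities with algebraic structure*, arXiv:2506.16182.
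16. M. Ledoux, *The Concentration of Measure Phenomenon*, American Mathematical Society, 2001.
17. M. Shub and S. Smale, *Complexity of Bezout's theorem II: Volumes and probabilities*, in Computational Algebraic Geometry, Birkhäuser, 1993.
18. D. A. Spielman and S.-H. Teng, *Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time*, J. ACM 51 (2004).
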